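\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Low Turnover in Stochastic Submodular Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic monotone submodular bandits in which the agent plays at most $k$ of $n$ base arms per round, sees only their joint reward, and may insert or remove at most $M$ arms in total over $T$ rounds. The stochastic-greedy bandit (SGB) algorithm makes only $\tO(n)$ such changes, whereas the later algorithms that improve on its regret redraw the whole set in every round. We determine what low turnover costs. Let $N=nk+n^2k^2/M$. For every fixed $\alpha<1-1/e$, with $n/k$ at least a constant and $M$ at least $n$ times a polylogarithm, the minimax $\alpha$-regret is $\tilde\Theta(\min\{T,N\})$ for rewards in $[0,1]$ and $\tilde\Theta(\min\{T,\sqrt{NT}\})$ for rewards of unit variance. The lower bounds also hold at $\alpha=1-1/e$. They show that the factor $k^{2/3}$ in the $\tO(n^{1/3}k^{2/3}T^{2/3})$ guarantee of SGB cannot be lowered at near-linear turnover, although it can be lowered without that restriction. The dependence on $T$ can be improved: a stochastic greedy algorithm that measures its sampled arms with unequal precision has $(1-1/e)$-regret $\tO(k\sqrt{nT})$ with $\tO(n)$ changes. For rewards of unit variance, this is optimal at that turnover.
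\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit problem, an agent repeatedly selects a set of base arms and collects a random reward. Under \emph{full-bandit feedback} this one number is all the agent sees, so the effect of an individual arm can be learned only by varying the set. We consider $n$ base arms, sets of size at most $k$, and a mean reward that is monotone and submodular. The usual benchmark is a fraction $1-1/e$ of the optimum, which the greedy algorithm attains offline \citep{nwf}.

The explore-then-commit greedy algorithm (ETCG) tests every remaining arm in each of $k$ phases and has $(1-1/e)$-regret $\tO(n^{1/3}kT^{2/3})$ \citep{nie22,nie23}. The stochastic-greedy bandit algorithm (SGB) of \citet{sgb} tests only a random subset in each phase and has regret $\tO(n^{1/3}k^{2/3}T^{2/3})$. Both have since been overtaken by online gradient methods \citep{nt,qa}. In particular, \citet{qa} obtain $\cO(n^{1/3}k^{1/3}T^{2/3})$. Their bound becomes nontrivial after about $nk$ rounds, against $nk^2$ for SGB.

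This comparison leaves out an advantage of SGB. Consecutive tests differ in a constant number of arms, and subsampling leaves only $\cO(n\log T)$ tests. Over the whole run, the average arm therefore enters the played set $\cO(\log T)$ times. We call the total number of insertions and removals the \emph{turnover}. ETCG has turnover of order $nk$, and the gradient methods may replace the entire set in every round. Turnover matters when an arm is a contracted influencer or an installed sensor, since each change then has a cost of its own. This leads to our question: \emph{is the slower learning of SGB the unavoidable price of its low turnover, and what does additional turnover buy?}

It is unavoidable, and we find the exchange rate. A marginal gain of order $1/k$ takes about $k^2$ plays to measure, so testing all arms one at a time takes $nk^2$ plays. A block of $b$ arms can share these plays, but it has to be redrawn about $b$ times to tell its members apart. This suggests $nk^2/b$ plays and turnover $nb$. We show that this can be achieved for every monotone submodular reward, and that no adaptive policy improves on the product $n^2k^2$ by more than logarithmic factors.

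\subsection{Contributions}

For a turnover budget $M$, let $N=nk+n^2k^2/M$.
\begin{itemize}
\item We prove that, for every constant factor $\alpha$, every policy has $\alpha$-regret $\tilde\Omega(\min\{T,N\})$ with rewards in $[0,1]$ and $\tilde\Omega(\min\{T,\sqrt{NT}\})$ with Gaussian noise (Theorem~\ref{thm:lower}). The reason is that a slowly changing sequence of sets forms a matrix that is close to low rank.

\item We match both bounds, for every fixed $\alpha<1-1/e$ and every budget from near-linear upward (Theorem~\ref{thm:upper}). Consequently, $\tilde\Theta(N)$ rounds are necessary and sufficient to make the average $(1-1/e)$-regret a small constant. SGB is optimal in this respect at turnover $\tO(n)$, and the unrestricted rate needs turnover $\tilde\Theta(nk)$.

\item At the exact factor $1-1/e$, we give an explore-then-commit policy with turnover $\tO(n)$ and regret $\tO(k\sqrt{nT})$ (Theorem~\ref{thm:exact}). Up to logarithms, this improves on SGB throughout the range $T\ge nk^2$ in which its guarantee is nontrivial, and it matches our lower bound for unit variance. The main change to SGB is that the $j$-th sampled arm is measured with an error that grows linearly in $j$.
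\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Observations & Factor & Turnover & Regret\\
\midrule
\citet{nie23} & bounded & $1-1/e$ & $nk$ & $n^{1/3}kT^{2/3}$\\
\citet{sgb} & bounded & $1-1/e$ & $n$ & $n^{1/3}k^{2/3}T^{2/3}$\\
\citet{nt} & exact & $1-1/e$ & $kT$ & $k\sqrt{nT}$\\
\citet{qa} & bounded & $1-1/e$ & $kT$ & $\min\{(nk)^{1/3}T^{2/3},nk^3\}$\\
\midrule
Theorem~\ref{thm:upper} & bounded & $<1-1/e$ & $M$ & $N$ (tight)\\
Theorem~\ref{thm:upper} & unit variance & $<1-1/e$ & $M$ & $\sqrt{NT}$ (tight)\\
Theorem~\ref{thm:exact} & unit variance & $1-1/e$ & $n$ & $k\sqrt{nT}$ (tight)\\
Theorem~\ref{thm:exact} & bounded & $1-1/e$ & $n$ & $\min\{k\sqrt{nT},nk^3\}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds under full-bandit feedback, with constants, logarithms and the minimum with $T$ omitted. Here $N=nk+n^2k^2/M$, and ``tight'' refers to Theorem~\ref{thm:lower} at the stated turnover. The turnover of earlier methods is read from their algorithms; $kT$ is the trivial bound. The third and fourth rows allow adversarial rewards.}
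\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. With unrestricted turnover, the rate $k\sqrt{nT}$ is due to \citet{nt} and the rate $nk^3$ to \citet{qa}, who also obtain regret independent of $T$ at each smaller factor. Our contribution is the dependence on turnover. It does not follow from repeating each action of these methods: with only $M/(2k)$ redraws, their bounds in the table are vacuous unless $M$ is of order at least $nk^2$. The lower bounds of \citet{tjj} concern a stronger benchmark, robust greedy regret, and do not involve turnover.

Switching budgets have been studied for ordinary stochastic bandits \citep{sx}, and per-arm switching costs for adversarial combinatorial bandits with additive losses \citep{dt}. Consistent submodular maximization limits the changes to a solution while elements arrive and values are known exactly; see \citet{fzt}. We know of no earlier trade-off between regret and turnover for submodular rewards. Near-linear lower bounds on exact value queries \citep{lfkk,bdk,pr} already indicate that about $n$ changes are needed, but say nothing about larger budgets.

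We use several known ideas. Measuring many objects together goes back to weighing designs \citep{hot}. Hiding a sparse signal in a Gaussian background and summing divergences over coordinates are standard in adaptive sensing \citep{pw,acd}. Our algorithms use stochastic greedy \citep{lazier}, decreasing thresholds \citep{bv}, and random batches followed by filtering \citep{brs,fmz}. Estimating marginals from occurrence counts, and spending the gap between $1-(1-1/k)^k$ and $1-1/e$, both appear in \citet{nt}. \citet{qa} exploit the fact that a reward in $[0,1]$ has second moment at most its mean.

\section{Problem Statement}

Let $\Omega$ be a set of $n$ base arms and let $2\le k\le n$. The unknown function $f:2^\Omega\to[0,1]$ satisfies $f(\emptyset)=0$ and is monotone and submodular. That is, the marginal $f(a\mid S)=f(S+a)-f(S)$ is nonnegative and nonincreasing in $S$, where $S+a=S\cup\{a\}$. In round $t\le T$ the agent plays a set $S_t$ with $|S_t|\le k$. It receives an independent draw from a distribution that depends only on $S_t$ and has mean $f(S_t)$. With $V=\max_{|S|\le k}f(S)$, the expected $\alpha$-regret is
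\[
\mathcal R_\alpha(T)=\alpha TV-\E\sum_{t=1}^Tf(S_t).
\]

In the \emph{bounded model}, which is that of \citet{sgb}, rewards lie in $[0,1]$. In the \emph{unit-variance model}, rewards have variance at most $1$. The second model contains the first, as well as the sub-Gaussian model of \citet{tjj}. Put $v(U)=U$ in the bounded model and $v(U)=1$ in the unit-variance model. If $V\le U$, every feasible action has reward variance at most $v(U)$.

A possibly randomized policy has \emph{turnover budget} $M\ge1$ if, on every run,
\[
\sum_{t=1}^T|S_t\triangle S_{t-1}|\le M,\qquad S_0=\emptyset.
\]
The policy knows $n,k,T,M$ and the model. Throughout,
\[
N=nk+\frac{n^2k^2}{M},\qquad \Lambda=\lceil3\log(nT)\rceil,\qquad \kappa=1-\frac1k .
\]
A tilde hides powers of $\Lambda$ and constants depending on $\alpha$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

\section{Proposed Algorithms}

To \emph{estimate} a mean \emph{within} $\delta$, from samples of variance at most $s$, we use the median of means of $\cO(\Lambda\lceil s/\delta^2\rceil)$ samples. The error exceeds $\delta$ with probability at most $e^{-\Lambda}$ (Lemma~\ref{lem:mom} in the Appendix). Both greedy routines below receive a guess $U\in(0,1]$ for an upper bound on $V$, and take $v(U)$ as the variance bound for a reward. Play stops when round $T$ ends.

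\subsection{Block Threshold Greedy}

Fix $\eta=1/K$ for an integer $K\ge200$, and a power of two $b$ with $1\le b\le1+\eta k$. Let $R_j$ be the set formed by $j$ independent uniform draws from $\Omega$, and define
\[
g_B(S)=\E f(S\cup R_{B-1}).
\]
This function is monotone and submodular. Its values are nondecreasing in $B$, and its marginals are nonincreasing in $B$. Let $L=K\lceil\log_2(k/\eta)\rceil$ and, for all integers $\ell\le L$, set
\[
\tau_\ell=2^{-\ell/K}U,\quad
B_\ell=\max\{1,\,b\,2^{-\lfloor(L-\ell)/K\rfloor}\},\quad
m=\Big\lceil\frac{v(U)}{b\tau_L^2}\Big\rceil,\quad
z=\Big\lceil\frac{\eta k}{L\Lambda}\Big\rceil .
\]
Thus the block size $B_\ell$ grows to $b$, doubling as the threshold $\tau_\ell$ halves. The definitions give
\begin{equation}\label{eq:par}
B_{\ell-K}=\lceil B_\ell/2\rceil,\qquad
\frac{\eta U}{2k}\le\tau_L\le\frac{\eta U}{k},\qquad
\frac{v(U)}m\le b\tau_L^2\le B_\ell\tau_\ell^2 .
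\end{equation}

A \emph{trial} at a set $S$ and level $\ell$, with $B=B_\ell$, draws independent uniform arms $x_1,\dots,x_B$ and $x'_1,\dots,x'_{B-1}$. It plays $S\cup\{x_1,\dots,x_B\}$ for $m$ rounds and then $S\cup\{x'_1,\dots,x'_{B-1}\}$ for $m$ rounds. If $Y$ and $Y'$ are the two average rewards, it outputs
\begin{equation}\label{eq:est}
X_a=\frac nB\,c_a\,(Y-Y'),\qquad c_a=|\{i:x_i=a\}|,\qquad a\in\Omega .
\end{equation}
A \emph{sweep} makes $\cO(n\Lambda/\eta^2)$ trials and uses them to estimate every $\E X_a$ within $\eta\tau_\ell$, with variance bound $132n\tau_\ell^2$. Call these estimates $\hat g_a$.

\begin{algorithm}[h]
\caption{Block threshold greedy, $\mathrm{BTG}(U,b,\eta)$}
\begin{algorithmic}
\State $S\gets\emptyset$; leave both loops as soon as $k-b+1$ picks have been made
\For{level $\ell=1,\dots,L$}
  \State $P\gets\Omega$
  \Repeat
    \State Sweep at $S$ and level $\ell$, and set $P\gets\{a\in P:\hat g_a\ge\tau_\ell\}$
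    \State If $P\ne\emptyset$, make a batch of $z$ picks, each adding an independent uniform arm of $P$ to $S$
  \Until{$P=\emptyset$}
\EndFor
\State \Return $S\cup R_{b-1}$, with a fresh $R_{b-1}$
\end{algorithmic}
\end{algorithm}

Sweeps occur only when $|S|\le k-b$, so all played sets are feasible. The output is feasible as well.

The routine $\mathrm{Search}(b,\eta)$ finds the scale of $V$. For $U=1,\frac12,\frac14,\dots$, it runs $\mathrm{BTG}(U,b,\eta)$ independently $2K\Lambda$ times and estimates the value of each output within $\eta U$. If the largest estimate is at least $U/4$, it returns $U$ and the corresponding set $\hat S$. Our first policy runs Search and then plays $\hat S$ for the remaining time.

\subsection{Graded Stochastic Greedy}

Our second policy runs $\mathrm{Search}(1,1/200)$ to obtain $U$, runs Algorithm~\ref{alg:gsg}, and commits to its output. As in SGB, a phase tests $\tO(n/k)$ random arms one at a time. Here, however, the $j$-th arm is measured with error about $\rho+j\lambda_i$, and the arm with the best lower confidence bound is added. The number of plays then grows like $1/\rho$, where equal precision would cost $1/\rho^2$.

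\begin{algorithm}[h]
\caption{Graded stochastic greedy, $\mathrm{GSG}(U,\rho)$}\label{alg:gsg}
\begin{algorithmic}
\State $S^{(0)}\gets\emptyset$, \ $J\gets2\lceil2n\Lambda/k\rceil$
\For{phase $i=1,\dots,k$}
  \State $\lambda_i\gets(k-i+1)U/(220kn)$
  \For{$j=1,\dots,J$}
    \State Draw $x_j\in\Omega$ and $\zeta_j\in[j-1,j]$ uniformly and independently; \ $\rho_j\gets\rho+\lambda_i\zeta_j$
    \State Estimate $f(S^{(i-1)}+x_j)$ within $\rho_j/2$; the score of $j$ is the estimate minus $\rho_j/2$
  \EndFor
  \State $S^{(i)}\gets S^{(i-1)}+x_j$ for the first $j$ with the largest score
\EndFor
\State \Return $S^{(k)}$
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We state the three theorems first and then prove them in order.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds when $n\ge32k/\alpha$. The worst-case $\alpha$-regret of every policy with turnover budget $M$ is at least $c\min\{T,N/\Lambda^2\}$ in the bounded model, and at least $c\min\{T,\sqrt{NT/\Lambda}\}$ in the unit-variance model. If $M\le cn/\log n$, it is at least $cT$ in both models.
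\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1-1/e)$ there is $C$ such that, for all $M\ge Cn\Lambda^5$, a polynomial-time policy with turnover budget $M$ has $\alpha$-regret $\tO(\min\{T,N\})$ in the bounded model and $\tO(\min\{T,\sqrt{NT}\})$ in the unit-variance model.
\end{theorem}

\begin{theorem}\label{thm:exact}
A polynomial-time policy with turnover budget $\cO(n\Lambda^5)$ has $(1-1/e)$-regret $\tO(k\sqrt{nT})$ in the unit-variance model and $\tO(\min\{k\sqrt{nT},nk^3\})$ in the bounded model.
\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge64k$, and consider $(1-1/e)$-regret.
\begin{enumerate}
\item[(a)] Fix a sufficiently small $\varepsilon>0$, and let $M\ge C_\varepsilon n\Lambda^5$. In either model, regret at most $\varepsilon T$ requires $T=\tilde\Omega(N)$, and is achievable once $T$ exceeds $\tO(N)$.
\item[(b)] In the bounded model, no policy with budget $\tO(n)$ has regret $\tO(n^{1/3}k^\beta T^{2/3})$ for all $n,k,T$ with a constant $\beta<2/3$.
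\item[(c)] In the unit-variance model, the minimax regret at the budget of Theorem~\ref{thm:exact} is $\tilde\Theta(\min\{T,k\sqrt{nT}\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:lower} at $1-1/e$ and Theorem~\ref{thm:upper} at $1-1/e-\varepsilon/2$. For (b), take $n=64k$ and $T=nk^2$. The lower bound is then $\tilde\Omega(nk^2)$, while the proposed upper bound is $\tO(nk^{\beta+4/3})$. Part (c) combines Theorems~\ref{thm:lower} and~\ref{thm:exact}.
\end{proof}

\subsection{The Lower Bound}

We plant a few good arms and also give every arm a small, fixed random weight. These weights mask the planted arms until the agent has measured nearly $n$ independent directions accurately. The first lemma limits the number of directions that a sequence of low turnover can measure.

\begin{lemma}\label{lem:dim}
Let the nonzero rows of $A$ be indicator vectors of at most $T'$ sets, taken in order from a sequence with turnover at most $M$. For $\theta>0$, let $H=I-(I+\theta^2A^\top A)^{-1}$. Then
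\[
\tr H\le\min\{M,\ \theta^2kT',\ 2\theta\sqrt{T'M}\}.
\]
\end{lemma}

\begin{proof}
Delete the zero rows. We may assume that some rows remain. By the triangle inequality, they still have turnover at most $M$. If $s_1\ge s_2\ge\cdots$ are the singular values of $A$, then
\[
\tr H=\sum_i\frac{\theta^2s_i^2}{1+\theta^2s_i^2}\le\sum_i\min\{1,\theta^2s_i^2\}.
\]
The first two bounds follow, since $A$ has at most $M$ distinct rows and $\|A\|_F^2\le kT'$.

For the third, fix $x>0$ and scan the rows while keeping an anchor, initially zero. Whenever a row differs from the anchor in more than $x$ coordinates, make it the anchor. More than $x$ units of turnover are spent between replacements, so there are at most $M/x$ of them. Form $A'$ by replacing each row with the anchor held after scanning it. Then $A'$ has rank $r\le M/x$, and $\|A-A'\|_F^2\le T'x$. The Eckart--Young theorem gives $\sum_{i>r}s_i^2\le\|A-A'\|_F^2$. Hence $\tr H\le M/x+\theta^2T'x$. Take $x=\theta^{-1}\sqrt{M/T'}$.
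\end{proof}

\paragraph{The prior.}
Let $\Delta\in(0,1/2]$, $q\in(0,1]$ and $\nu>0$ be parameters, and put
\[
\gamma=\sqrt{2\log(16n)},\qquad \mu=\frac\Delta k,\qquad \sigma=\frac{\alpha\mu}{32\gamma},\qquad \theta=\frac\sigma\nu,\qquad c_0=\frac{\alpha\Delta}{16}.
\]
Fix $k$ disjoint groups of $s=\lfloor n/k\rfloor$ arms. Independently, each group receives no planted arm with probability $1/2$, and otherwise receives one uniformly chosen planted arm. Let $O$ be the set of planted arms. With independent standard Gaussians $\chi_a$, set
\[
w_a=\gamma\sigma+\sigma\chi_a+\mu\mathbf 1\{a\in O\}.
\]

After $S_t$ is chosen, draw $I_t\sim\mathrm{Bernoulli}(q)$ and a standard Gaussian $\xi_t$, independently. Let $a_t=I_t\mathbf 1_{S_t}$ and $y_t=\langle a_t,w\rangle+\nu\xi_t$. The policy receives the reward $I_t(c_0+y_t)$ if $S_t\ne\emptyset$, and $0$ otherwise. A policy for the bounded model is extended to all real rewards by clipping them to $[0,1]$, so its budget always holds. Let $A$ have rows $a_t$, and define $H$ as in Lemma~\ref{lem:dim}.

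\begin{lemma}\label{lem:overlap}
The average overlap $Z=\frac1T\sum_t|S_t\cap O|$ satisfies
\[
\frac{\E Z}k\le\frac{2k}n+\frac\mu{2\sigma}\sqrt{\frac{\E\tr H}n}.
\]
\end{lemma}

\begin{proof}
Fix an arm $j$ in one of the groups, and let $Z_j\in[0,1]$ be the fraction of rounds in which it is played. Consider the joint law of the other groups' planted arms, the policy's random seed and $(I_t,y_t)_{t\le T}$. Let $\PP_0$ be this law given that the group of $j$ has no planted arm, and $\PP_j$ this law given $j\in O$. The two priors on $w$ differ by a shift of $\mu$ in coordinate $j$. Lemma~\ref{lem:kl} in the Appendix gives
\[
\mathrm{KL}(\PP_0\|\PP_j)=\frac{\mu^2}{2\sigma^2}\E_0H_{jj}\le\frac{\mu^2}{\sigma^2}\E H_{jj},
\]
because $H_{jj}\ge0$ and $\PP_0$ conditions on an event of probability $1/2$. For the same reason, $\E_0Z_j\le2\E Z_j$. By Pinsker's inequality,
\[
\E_jZ_j\le2\E Z_j+\frac\mu\sigma\sqrt{\E H_{jj}/2}.
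\]
Now $\E Z=\frac1{2s}\sum_j\E_jZ_j$, where the sum has $ks$ terms, and $\sum_jZ_j\le k$. Cauchy--Schwarz yields
\[
\E Z\le\frac ks+\frac{k\mu}\sigma\sqrt{\frac{\E\tr H}{8ks}}.
\]
The claim follows from $ks\ge n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\alpha^4/(2^{16}\gamma^2)$ and $N_0=\alpha^2\delta N/512$. Suppose that
\begin{equation}\label{eq:cond}
\Delta^2qT/\nu^2\le N_0\qquad\text{or}\qquad M\le\delta n .
\end{equation}
In the first case,
\[
\theta^2qT\le\frac{\alpha^2N_0}{2^{10}\gamma^2k^2}=\frac{\delta^2}8\Big(\frac nk+\frac{n^2}M\Big)\le\max\Big\{\frac{\delta n}k,\frac{\delta^2n^2}{4M}\Big\}.
\]
Apply Lemma~\ref{lem:dim} with $T'=\sum_tI_t$, whose mean is $qT$. With Jensen's inequality, it gives $\E\tr H\le\delta n$ in both cases of \eqref{eq:cond}. Each term on the right of Lemma~\ref{lem:overlap} is then at most $\alpha/16$, so $\E Z\le\alpha k/8$.

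The event $\mathcal G=\{\max_a|\chi_a|\le\gamma\}$ has probability at least $7/8$ and is independent of $O$. On $\mathcal G$ we have $0\le w_a-\mu\mathbf 1\{a\in O\}\le\alpha\mu/16$ for all $a$. Define
\[
F(S)=c_0\mathbf 1\{S\ne\emptyset\}+\sum_{a\in S}w_a,\qquad f=q\min\{1,F\}.
\]
On $\mathcal G$ the function $f$ is monotone and submodular, and every feasible $S$ satisfies
\[
F(S)\le\alpha\Delta/8+\mu|S\cap O|\le9/16 .
\]
Thus $f(S)$ is the mean reward of $S$, and $V\ge q\mu|O|$. Since $\E|O|=k/2$,
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{t}\big(\alpha V-f(S_t)\big)\Big]
\ge qT\Big(\frac78\cdot\frac{\alpha\Delta}2-\frac{\alpha\Delta}8-\frac{\alpha\Delta}8\Big)=\frac3{16}\alpha\Delta qT .
\]
Some realization of the weights in $\mathcal G$ therefore has $\alpha$-regret at least $\frac3{16}\alpha\Delta qT$.

For the unit-variance model, take $q=\nu=1$ and $\Delta=\min\{1/2,\sqrt{N_0/T}\}$. This proves the claim, since $N_0$ is a constant depending on $\alpha$ times $N/\log(16n)$.

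For the bounded model, take
\[
\Delta=\frac12,\qquad \nu=\frac{c_0}{\sqrt{2\log(128T/\alpha)}},\qquad q=\min\Big\{1,\frac{\nu^2N_0}T\Big\}.
\]
In the instance just found, clip the noise $\nu\xi_t$ to $[-c_0,c_0]$. The means are unchanged by symmetry, and all rewards now lie in $[0,1]$. The probability that any noise is clipped is at most $\alpha/64$, and $\sum_tf(S_t)\in[0,qT]$. The regret is therefore still at least
\[
\Big(\frac3{32}-\frac1{64}\Big)\alpha qT\ge\frac\alpha{16}\min\{T,\nu^2N_0\},
\]
as required. Finally, if $M\le\delta n$, then \eqref{eq:cond} allows $\Delta=1/2$ and $q=1$ in both models, for every $T$.
\end{proof}

\subsection{The Matching Upper Bound}

In the analysis we let the exploration routines continue past round $T$. The \emph{idealized run} of a routine moves every estimate to the nearest point that is within the requested accuracy of its target. With the same randomness, the real and idealized runs agree until an estimate first has to be moved.

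The difficulty with blocks is that $f(S\cup R_{B-1})$ varies with the block, and repeated plays do not reduce this variation. The thresholds control only the expected marginals, whereas the variance depends on their second moments. Submodularity bounds the second moment at one block size by the squared first moment at half that size. This is why the block size doubles as the threshold halves.

\begin{lemma}\label{lem:trial}
Suppose $V\le U$. Consider a trial at $S$ and level $\ell$, and write $B=B_\ell$ and $\tau=\tau_\ell$. If $g_{\lceil B/2\rceil}(a\mid S)\le4\tau$ for all $a$, then $\E X_a=g_B(a\mid S)$ and $\E X_a^2\le132n\tau^2$ for all $a$.
\end{lemma}

\begin{proof}
Expand $c_a$ in \eqref{eq:est} as a sum of indicators. By symmetry, $\E X_a=\E[Y-Y'\mid x_1=a]=g_B(a\mid S)$. With $W=(Y-Y')^2$, the same expansion gives
\begin{equation}\label{eq:second}
\E X_a^2=\frac nB\Big(\E[W\mid x_1=a]+\frac{B-1}n\E[W\mid x_1=x_2=a]\Big),
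\end{equation}
where the second term is absent for $B=1$. It suffices to bound each conditional expectation by $66B\tau^2$. By \eqref{eq:par}, the reward noise contributes at most $2v(U)/m\le2B\tau^2$. The rest is the mean squared difference between the values of the two played sets. For $B=1$, this is $f(a\mid S)^2\le16\tau^2$.

Let $B\ge2$, so that $B$ is even. Write $R_{B-2}=R'\cup R''$ for independent copies $R',R''$ of $R_{B/2-1}$. For every arm $x$, submodularity gives
\begin{equation}\label{eq:double}
\E f(x\mid S\cup R_{B-2})^2\le\E\big[f(x\mid S\cup R')\,f(x\mid S\cup R'')\big]=g_{B/2}(x\mid S)^2\le16\tau^2 .
\end{equation}
By the Efron--Stein inequality (Lemma~\ref{lem:es}), $\Var f(S\cup R_{B-1})\le16(B-1)\tau^2$.

Under either conditioning in \eqref{eq:second}, the first played set has the law of $(S+a)\cup R_j$ with $j\in\{B-1,B-2\}$. Couple $R_{B-1}=R_{B-2}+x$, with $x$ uniform. Then
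\[
-f(x\mid S\cup R_{B-2})\le f((S+a)\cup R_j)-f(S\cup R_{B-1})\le f(a\mid S\cup R_{B-2}),
\]
so the middle expression has second moment at most $32\tau^2$ by \eqref{eq:double}. The second played set is an independent copy of $S\cup R_{B-1}$. Hence the mean squared difference is at most $2\cdot32\tau^2+2\cdot32(B-1)\tau^2=64B\tau^2$.
\end{proof}

\begin{lemma}\label{lem:btg}
Every run of $\mathrm{BTG}(U,b,\eta)$ has turnover $\cO_\eta(nb\Lambda^3)$ and makes $\cO_\eta\big(\Lambda^3nk^2v(U)/(bU^2)\big)$ plays. If $V\le U$, it differs from the idealized run with probability $\cO_\eta(n\Lambda^2e^{-\Lambda})$, and the idealized output has expected value at least $(1-1/e)V-5\eta U$.
\end{lemma}

\begin{proof}
Each sweep ends a level or starts a batch, so there are at most $L+\lceil k/z\rceil=\cO_\eta(\Lambda^2)$ sweeps. A trial takes $2m=\cO_\eta(k^2v(U)/(bU^2))$ plays and uses turnover at most $4b$. Starting the routine and growing $S$ use $\cO(k)$ more. This proves the first claim.

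Consider the idealized run with $V\le U$. From the end of level $\ell$ onward,
\begin{equation}\label{eq:inv}
g_{B_\ell}(a\mid S)\le(1+\eta)\tau_\ell\qquad\text{for all }a,
\end{equation}
since every arm was removed from $P$ and marginals only decrease. For $\ell\le0$, \eqref{eq:inv} holds from the start, because $f(\{a\})\le U$. By \eqref{eq:par}, the bound \eqref{eq:inv} for level $\ell-K$ implies the hypothesis of Lemma~\ref{lem:trial} throughout level $\ell$. So each estimate has to be moved with conditional probability at most $e^{-\Lambda}$, and a union bound proves the second claim.

Let $D=V-g_{B_\ell}(S)\in[0,U]$, with the current $S$ and $\ell$. This quantity never increases. Apply submodularity to an optimal set, and then use \eqref{eq:inv} for level $\ell-1$ and $2^{1/K}\le1+\eta$. This gives $D\le k(1+\eta)^2\tau_\ell$. Just before pick $i$, let $\omega_i$ be the fraction of arms $a\in P$ with $g_{B_\ell}(a\mid S)<(1-\eta)\tau_\ell$. In conditional expectation, the pick decreases $D$ by at least
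\[
(1-\omega_i)(1-\eta)\tau_\ell\ge(1-\omega_i)(1-3\eta)\frac Dk\ge\frac Dk-(\omega_i+3\eta)\frac Uk .
\]
If level $L$ ends before $k'=k-b+1$ picks, then $D\le k(1+\eta)\tau_L\le2\eta U$. We then add empty picks with $\omega_i=0$, for which the last expression is nonpositive and is still a valid bound. Iterating over $k'$ picks, the final value of $D$ satisfies
\begin{equation}\label{eq:D}
\E D\le\kappa^{k'}V+3\eta U+\frac Uk\,\E\sum_i\omega_i .
\end{equation}

The first pick of a batch has $\omega_i=0$. For any other pick, all arms counted by $\omega_i$ are removed in the next sweep. If the routine stops first, regard the whole of $P$ as removed. Within a level, if the successive sizes of $P$ are $n_1\ge n_2\ge\cdots$, the removed fractions sum to
\[
\sum_{j:\,n_j>0}\frac{n_j-n_{j+1}}{n_j}\le1+\frac12+\dots+\frac1n\le\Lambda .
\]
Hence $\sum_i\omega_i\le(z-1)L\Lambda\le\eta k$. Also $\kappa^{k'}\le e^{-(1-\eta)}\le1/e+\eta$, so \eqref{eq:D} gives $\E D\le V/e+5\eta U$. Given $S$, the output has expected value $g_b(S)\ge V-D$.
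\end{proof}

\begin{lemma}\label{lem:search}
During the first $T$ rounds, $\mathrm{Search}(b,\eta)$ always has turnover $\cO_\eta(nb\Lambda^5)$. If $V\ge1/T$, then with probability $1-\cO_\eta(1/T)$ it stops after $T_1=\cO_\eta\big(\Lambda^4nk^2v(V)/(bV^2)\big)$ plays, with
\[
U/5\le V\le U\qquad\text{and}\qquad f(\hat S)\ge(1-1/e-40\eta)V .
\]
\end{lemma}

\begin{proof}
Scale $U$ takes at least $m\ge1/U$ plays, so only $\cO(\Lambda)$ scales begin by round $T$. Each has turnover $\cO_\eta(nb\Lambda^4)$.

Fix a scale $U\ge V$ and put $d=V/e+5\eta U\le U$. By Lemma~\ref{lem:btg} and Markov's inequality, an idealized output has value below $V-d-\eta U$ with probability at most $d/(d+\eta U)\le1/(1+\eta)$. This happens to all $2K\Lambda$ outputs with probability at most $e^{-\Lambda}$. There are $\cO(\Lambda)$ scales $U\ge V$. Outside an event of probability $\cO_\eta(n\Lambda^4e^{-\Lambda})=\cO_\eta(1/T)$, at each of these scales that is reached, all estimates are accurate and some output has value at least $(1-1/e)V-6\eta U$.

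The largest estimate is then at least $(1-1/e)V-7\eta U$. This exceeds $U/4$ when $V>U/2$, so Search stops at a scale $U\ge V$. At that scale, $V\ge f(\hat S)\ge(1/4-\eta)U\ge U/5$, and
\[
f(\hat S)\ge(1-1/e)V-8\eta U\ge(1-1/e-40\eta)V .
\]
The bound on $T_1$ follows by summing the geometric series in $v(U)/U^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eta$ so that $\alpha\le1-1/e-40\eta$. Let $C$ be such that the turnover, including the final commitment, is at most $Cnb\Lambda^5$. Take the largest power of two $b$ with $b\le1+\eta k$ and $Cnb\Lambda^5\le M$. Then $nk^2/b=\tO(N)$.

The regret is always at most $T$, and it is at most $1$ if $V<1/T$. Otherwise, the failure event of Lemma~\ref{lem:search} contributes $\cO_\eta(1)$. Outside that event, playing $\hat S$ incurs no $\alpha$-regret, and exploration incurs at most $V\min\{T,T_1\}$. In the bounded model $T_1=\tO(nk^2/(bV))$, so this is $\tO(nk^2/b)$. In the unit-variance model it is at most $V\sqrt{TT_1}=\tO(k\sqrt{nT/b})$.
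\end{proof}

\subsection{The Exact Factor $1-1/e$}

Coarse measurements can cause a phase of GSG to gain less than an average optimal arm would. We show that this loss is bounded in proportion to the probability that the phase picks a new optimal arm. Such a pick helps every later phase, since the missing value is then shared among fewer optimal arms. The slopes $\lambda_i$ are chosen so that this later gain covers the loss.

Let $\phi(y)=\min\{y,y/2\}$. This function is concave and its slopes lie in $[1/2,1]$. Both lemmas below concern the idealized run, in which
\begin{equation}\label{eq:score}
f(S+x_j)-\rho_j\le\text{score of }j\le f(S+x_j).
\end{equation}

\begin{lemma}\label{lem:phase}
Condition on the history before a phase, with current set $S$ and slope $\lambda$. Let $Q\subseteq\Omega$ have at least $k/2$ arms, and let $\bar d$ be the average of $f(o\mid S)$ over $o\in Q$. Let $G$ be the marginal of the added arm, and let $p$ be the probability that this arm lies in $Q\setminus S$. Then
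\[
\E\,\phi(G-\bar d)\ge-\rho-\frac{4n\lambda}k\,p-2e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Write $d_o=f(o\mid S)$ and $h=J\lambda$. Let $D=d_o$ for a uniform $o\in Q$ drawn independently of the phase, and let $X=D-G-\rho$. We bound the small and large values of $X$ separately.

Let $Z_j$ be the largest score among positions other than $j$, minus $f(S)$. It is independent of $(x_j,\zeta_j)$, and $Z_j\le G$ by \eqref{eq:score}. If $x_j=o$ and $\rho_j<d_o-Z_j$, then position $j$ wins. Writing $F_j$ for the continuous distribution function of $\rho_j$, we get
\[
\PP(j\text{ wins and }x_j=o)\ge\frac1n\E F_j(d_o-Z_j)\ge\frac1n\E F_j(d_o-G).
\]
We have $\sum_jF_j(y)=\min\{(y-\rho)_+,h\}/\lambda$. Sum over $j$ and over $o\in Q\setminus S$. Arms of $Q\cap S$ have $d_o=0$ and would contribute nothing to the right side. Therefore
\begin{equation}\label{eq:small}
\E\min\{X_+,h\}\le\frac{n\lambda p}{|Q|}\le\frac{2n\lambda p}k .
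\end{equation}

Let $\mathcal H$ be the event that at least two positions hold arms of $Q$. Each half of the positions misses $Q$ with probability at most $e^{-kJ/(4n)}\le e^{-\Lambda}$, so $\PP(\mathcal H)\ge1-2e^{-\Lambda}$. On $\mathcal H$, let $D_1,D_2$ be the marginals at the first two such positions, and let $D^*=\max\{D_1,D_2\}$. By \eqref{eq:score}, $G\ge D^*-\rho-h$, and hence
\[
(X-2h)_+\le(D-D^*-h)_+,\qquad X_-\ge(D^*-D-h)_+ .
\]
Given $\mathcal H$, the variables $D,D_1,D_2$ are independent and identically distributed. Condition also on their ordered values $e_1\ge e_2\ge e_3$. The two right sides then have means
\[
\tfrac13(e_1-e_2-h)_+\qquad\text{and}\qquad\tfrac13(e_1-e_2-h)_++\tfrac13(e_1-e_3-h)_+ ,
\]
and the second is at least twice the first. Since $X\le1$ always,
\begin{equation}\label{eq:large}
\E(X-2h)_+\le\tfrac12\E X_-+2e^{-\Lambda}.
\end{equation}

Now $X_+\le2\min\{X_+,h\}+(X-2h)_+$ and $\phi(-X)=\frac12X_--X_+$. So \eqref{eq:small} and \eqref{eq:large} give
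\[
\E\,\phi(G+\rho-D)\ge-4n\lambda p/k-2e^{-\Lambda}.
\]
By Jensen's inequality we may replace $D$ with its mean $\bar d$. Removing $\rho$ from the argument costs at most $\rho$.
\end{proof}

\begin{lemma}\label{lem:gsg}
If $U\le5V$, the idealized run of $\mathrm{GSG}(U,\rho)$ satisfies
\[
\E f(S^{(k)})\ge\Big(1-\frac1e+\frac1{4ek}\Big)V-k\rho-2ke^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $S^\star$ be an optimal set of size exactly $k$, and let $G_i$ be the gain in phase $i$. Define
\[
r_i=V-f(S^{(i)})\ge0,\quad u_i=|S^\star\cap S^{(i)}|,\quad p_i=\E[u_i-u_{i-1}],\quad y_i=G_i-\frac{r_{i-1}}k .
\]
In phase $i$, choose $Q$ with $S^\star\setminus S^{(i-1)}\subseteq Q\subseteq S^\star$ and $|Q|=\max\{k-u_{i-1},\lceil k/2\rceil\}$. Since $k/\lceil k/2\rceil\ge3/2$, we have $k/|Q|\ge1+u_{i-1}/(2k)$. By submodularity,
\[
\bar d\ge\frac{r_{i-1}}{|Q|}\ge\frac{r_{i-1}}k+\frac{u_{i-1}r_{i-1}}{2k^2}.
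\]
It follows that $\phi(y_i)\ge\phi(G_i-\bar d)+u_{i-1}r_{i-1}/(4k^2)$. Since $U\le5V$ and $220\ge80e$, we also have $4n\lambda_i/k\le(k-i+1)V/(4ek^2)$. Lemma~\ref{lem:phase} and the identity $y=\phi(y)+y_+/2$ now give
\begin{equation}\label{eq:step}
\E y_i\ge\frac12\E(y_i)_++\frac{\E[u_{i-1}r_{i-1}]}{4k^2}-\frac{(k-i+1)V}{4ek^2}\,p_i-\rho-2e^{-\Lambda}.
\end{equation}

The recursion $r_i=\kappa r_{i-1}-y_i$ has the solution $r_i=\kappa^iV-\sum_{j\le i}\kappa^{i-j}y_j$. Put $Y=\sum_{j=1}^k\kappa^{k-j}(y_j)_+$. Since $\kappa^{k-1}\ge1/e$, on every run
\[
\kappa^{k-i}r_{i-1}\ge V/e-Y/\kappa .
\]
Moreover, $\sum_iu_{i-1}\le k(k-1)/2=\kappa k^2/2$ and $\E\sum_iu_{i-1}=\sum_i(k-i)p_i$. Thus
\[
\sum_i\kappa^{k-i}\,\frac{\E[u_{i-1}r_{i-1}]}{4k^2}\ge\frac V{4ek^2}\sum_i(k-i)p_i-\frac18\E Y .
\]
Multiply \eqref{eq:step} by $\kappa^{k-i}\le1$ and sum over $i$. Using $\sum_ip_i\le k$, we obtain
\[
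\kappa^kV-\E r_k\ge\frac38\E Y-\frac V{4ek}-k\rho-2ke^{-\Lambda}.
\]
Finally, $Y\ge0$ and $\kappa^k\le e^{-1}(1-\frac1{2k})$. The latter follows by taking logarithms and comparing the series term by term, since $j+1\le j2^j$ for $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
GSG makes $kJ=\cO(n\Lambda)$ tests, and consecutive tests differ in at most three arms. With Lemma~\ref{lem:search}, this gives the turnover bound.

The regret bounds are trivial if $T<n$ or $V<1/T$. Otherwise, condition on a successful Search, whose failure contributes $\cO(1)$. The variance bound $v(U)$ is then valid, so GSG differs from its idealized run with probability at most $kJe^{-\Lambda}=\cO(1/T)$. In phase $i$,
\[
\sum_j\E\rho_j^{-2}=\int_0^J\frac{dx}{(\rho+\lambda_ix)^2}\le\frac1{\rho\lambda_i}.
\]
Since $\sum_i1/\lambda_i\le220kn\Lambda/U$, the number $T_2$ of plays in GSG satisfies
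\[
\E T_2=\cO\Big(\Lambda^2n+\frac{\Lambda^2kn\,v(U)}{\rho U}\Big).
\]
An exploration round earns at most $V$ less than $f(S^{(k)})$. On every run, therefore,
\[
\sum_{t\le T}\Big(\big(1-\tfrac1e\big)V-f(S_t)\Big)\le V\min\{T,T_1\}+VT_2+T\Big(\big(1-\tfrac1e\big)V-f(S^{(k)})\Big).
\]
As in the proof of Theorem~\ref{thm:upper}, the first term is $\tO(k\sqrt{nT})$ in both models, and is also $\tO(nk^2)$ in the bounded model. By Lemma~\ref{lem:gsg}, the other two have total expectation at most
\[
\tO\Big(n+\frac{kn\,v(U)}\rho\Big)+T\Big(k\rho-\frac V{4ek}\Big).
\]
Taking $\rho=\sqrt{n/T}$ gives $\tO(k\sqrt{nT})$. In the bounded model with $T>nk^4$, take $\rho=U/(55k^2)$ instead. The last term is then nonpositive, and the first is $\tO(nk^3)$.
\end{proof}

\begin{remark}
For every $b$, the policy of Theorem~\ref{thm:upper} changes its action in only $\tO(n)$ rounds. The trade-off therefore comes from the number of arms replaced at each change, and would not be seen by counting only the rounds in which the action changes.
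\end{remark}

\begin{remark}
At exactly $\alpha=1-1/e$, our bounds are tight in the senses of Corollary~\ref{cor}. We do not determine the minimax $(1-1/e)$-regret at all horizons in the bounded model, or at all larger budgets in the unit-variance model. The loss of order $\eta$ in Lemma~\ref{lem:btg} prevents Theorem~\ref{thm:upper} from reaching this endpoint.
\end{remark}

\section{Conclusion}

With turnover budget $M$, a stochastic monotone submodular bandit takes $\tilde\Theta(nk+n^2k^2/M)$ rounds to learn, and this quantity determines the minimax regret at every fixed factor below $1-1/e$. The learning times of SGB and of the later gradient methods are the two ends of this curve. Low turnover costs a factor $k$ in learning time, but it does not force $T^{2/3}$ regret: measuring the sampled arms with unequal precision gives $(1-1/e)$-regret $\tO(k\sqrt{nT})$ with a near-linear number of changes.

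\appendix
\section{Lemmas and Proofs}

\begin{lemma}[Median of means]\label{lem:mom}
Take $8\Lambda$ groups of $\lceil4s/\delta^2\rceil$ independent samples from a distribution of variance at most $s$. A median of the group averages is within $\delta$ of the mean with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, a group average errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $\exp(-2\cdot8\Lambda/16)=e^{-\Lambda}$.
\end{proof}

\begin{lemma}[Efron--Stein inequality]\label{lem:es}
Let $W$ be a square-integrable function of independent variables $x_1,\dots,x_j$. For each $i$, let $W_i$ be a square-integrable function of the variables other than $x_i$. Then $\Var W\le\sum_i\E(W-W_i)^2$.
\end{lemma}

See \citet[Theorem 3.1]{blm}. In Lemma~\ref{lem:trial}, $W_i$ is the value of the set formed without the $i$-th draw.

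\begin{lemma}\label{lem:kl}
Let $y_t=\langle a_t,w\rangle+\nu\xi_t$ for $t\le T$, where the $\xi_t$ are independent standard Gaussians. Suppose that $a_t$ is a function of $y_1,\dots,y_{t-1}$ and of a seed independent of $w$ and the $\xi_t$. Let $\PP_0$ and $\PP_j$ be the laws of the seed and the observations when $w\sim\mathcal N(w_0,\sigma^2I)$ and $w\sim\mathcal N(w_0+\mu\mathbf e_j,\sigma^2I)$, respectively. If $A$ has rows $a_t$ and $H=I-(I+\sigma^2\nu^{-2}A^\top A)^{-1}$, then
\[
\mathrm{KL}(\PP_0\|\PP_j)=\frac{\mu^2}{2\sigma^2}\,\E_0H_{jj}.
\]
\end{lemma}

\begin{proof}
Given the seed and the first $t$ observations, $w$ is Gaussian under both laws, with covariance
\[
\Sigma_t=\Big(\sigma^{-2}I+\nu^{-2}\sum_{i\le t}a_ia_i^\top\Big)^{-1}.
\]
Under $\PP_0$ its mean is $\Sigma_t(\sigma^{-2}w_0+\nu^{-2}\sum_{i\le t}a_iy_i)$. Under $\PP_j$ the mean is shifted by $\mu\sigma^{-2}\Sigma_t\mathbf e_j$. The two conditional laws of $y_t$ are therefore Gaussians with common variance $\nu^2+a_t^\top\Sigma_{t-1}a_t$, and their divergence is
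\[
\frac{\mu^2}{2\sigma^4}\cdot\frac{(a_t^\top\Sigma_{t-1}\mathbf e_j)^2}{\nu^2+a_t^\top\Sigma_{t-1}a_t}=\frac{\mu^2}{2\sigma^4}(\Sigma_{t-1}-\Sigma_t)_{jj},
\]
by the Sherman--Morrison formula. Sum over $t$ using the chain rule, and note that $\Sigma_0-\Sigma_T=\sigma^2H$.
\end{proof}

In Lemma~\ref{lem:overlap} we apply this conditionally on the other groups' planted arms, with the coins $I_t$ included in the seed.

\end{document}
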